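# On the Approximate Global Optimality of Chained Alternating Direction Lagrangian Methods for Nonconvex Submodular Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence results for alternating direction methods on nonconvex problems usually stop at first order necessary conditions. This paper shows that the same iterations give global guarantees when the problem is submodular. The methods are applied to $m^2$ copies of the problem, joined by quadratic terms into a chain between two opposite corners of a box of diameter $D$.

The first method is the Alternating Direction Penalty Method (ADPM) with a fixed penalty $\rho$ and exact local updates. For consensus problems with a lower semicontinuous submodular objective on a compact sublattice, which may be discrete, it comes within $5\rho D^2/m$ of the global minimum of the penalized problem in $O(m^2\log m)$ iterations. A linearized version minimizes any submodular function with $L$-Lipschitz gradient on a box to accuracy $\epsilon$. It uses $\tilde O((LD^2/\epsilon)^4)$ gradient evaluations, with no further dependence on the dimension.

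The second method is the Alternating Direction Method of Multipliers (ADMM). For two smooth submodular terms, a penalty above their gradient Lipschitz constant, and a matching initial multiplier, it moves from a point with nonpositive gradient to the least stationary point above it, if one exists. On the chain, with a sign condition at the two corners, this limit is within $O(LD^2/m)$ of the minimum over the box on average. The results are applied to nonconvex field estimation in sensor networks.

**Index Terms.** Nonconvex Optimization, ADMM, Submodularity, Global Optimization, Distributed Optimization

## I. Introduction

Alternating direction methods split a large problem into small ones that the nodes of a network can solve in parallel. They are routinely used on nonconvex problems, although their theory says little about the quality of the point they find.

Magnússon, Weeraddana, Rabbat and Fischione [1] studied two such methods, ADPM and ADMM. In one case they identified the limit: for smooth scalar problems, ADMM with a large enough penalty stops at the first stationary point downhill from the start. They pointed to the lack of a known direction of motion as the obstacle in higher dimensions. Their result also exposes a weakness, since the first stationary point can be arbitrarily poor.

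This paper addresses both issues for submodular problems, a class that contains all scalar problems and many network problems. The componentwise order supplies the missing direction. More importantly, when copies of the problem are coupled into an ordered chain, every point at which the methods can stop is nearly globally optimal.

### A. Related Literature

Convergence of nonconvex ADMM to stationary points is known when one block is smooth and the penalty is large [2]–[4]. Modified methods allow constraints on all blocks [5], [6], and vanishing step sizes allow several nonsmooth terms [7]. These results do not bound the distance to the globally optimal value.

Submodular functions can be minimized through convex extensions, following Edmonds [8] and Lovász [9]. Ishikawa [10] reduced multilabel problems with convex pairwise terms to minimum cuts. Jegelka, Bach and Sra [11] applied splitting methods to convex reformulations for decomposable set functions.

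On continuous domains, Bach [12] and Axelrod, Liu and Sidford [13] discretize each coordinate and minimize a convex extension. They assume Lipschitz continuity and use function values, and their query bounds contain at least one explicit factor of the dimension $n$. The methods below act on the nonconvex function itself and use no prescribed grid. To our knowledge, Proposition 2 is the first polynomial bound for global smooth submodular minimization in which the number of gradient queries depends only on $LD^2/\epsilon$. The bounds are not directly comparable: a gradient contains $n$ numbers, and $LD^2$ may itself grow with $n$.

Several ideas used here come from earlier work.

- The lattice argument in Lemma 1 is due to Topkis [14].
- The telescoping step in Lemma 4 is the greedy inequality of [8], [12].
- Coupling copies of a monotone recursion along a line, so that it escapes local minima of a potential, is the idea of spatial coupling in coding theory [15]. The closest result is Maxwell saturation for scalar recursions [16]. Here the state has any dimension, the objective may be discontinuous, and the rates are explicit.
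- The minimality of monotone solutions of semilinear equations [17] is a continuous relative of Lemma 4.
- For linear systems, sign properties of alternating direction iterations with M-matrices are classical [18].

### B. Notation and Definitions

Vector inequalities are componentwise, and $a<b$ means strict inequality in every component. The componentwise minimum and maximum are $a\wedge b$ and $a\vee b$. The Euclidean norm is $\|\cdot\|$. A map $T$ is *order preserving* if $a\le b$ implies $Ta\le Tb$. A list of vectors is *ordered* if $z_1\le\dots\le z_N$, and $z_{k,i}$ is the $i$th component of $z_k$.

**Definition 1.** A set $\mathcal X\subseteq\mathbb R^p$ is a *sublattice* if it is closed under $\wedge$ and $\vee$. A function $f:\mathcal X\to\mathbb R$ is *submodular* if
$$f(a\wedge b)+f(a\vee b)\le f(a)+f(b)\quad\text{for all }a,b\in\mathcal X.$$

Any product of subsets of $\mathbb R$ is a sublattice. Any function of one coordinate is submodular, as is any convex function of a difference of two coordinates, and any sum of submodular functions. A twice differentiable function on a box is submodular exactly when its mixed second derivatives are nonpositive. Its diagonal second derivatives are unrestricted.

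## II. Problem Statement, Related Background, and Contribution of the Paper

### A. Problem Statement

We consider the general consensus problem
$$\underset{x\in\mathcal X,\ z\in\mathbb R^n}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\ \ x=Ez. \tag{1}$$
Each row of $E\in\{0,1\}^{p\times n}$ contains exactly one $1$, and no column is zero. Thus $x$ collects local copies of the shared variables $z$. In a network, $f$ and $\mathcal X$ separate across the agents. A cost or constraint on $z$ can be assigned to an extra agent.

**Assumption 1.** The set $\mathcal X$ is a compact sublattice, $f$ is lower semicontinuous and submodular, and (1) is feasible. The vectors $\ell<u$ satisfy $E\ell\le x\le Eu$ for all $x\in\mathcal X$.

Write
$$\mathcal B=[\ell,u],\qquad \langle a,b\rangle_E=(Ea)^T(Eb),\qquad \|a\|_E=\|Ea\|,\qquad D=\|u-\ell\|_E .$$
The matrix $E^TE$ is diagonal, with positive entries $\omega_i$. The vector of averages $\bar x=(E^TE)^{-1}E^Tx$ lies in $\mathcal B$ for $x\in\mathcal X$, and it is order preserving in $x$. The optimal value of (1) is $v^\star$.

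### B. Alternating Direction Lagrangian Methods

With zero multipliers, ADPM minimizes
$$L_\rho(x,z)=f(x)+\frac\rho2\|x-Ez\|^2=L_\rho(x,\bar x)+\frac\rho2\|z-\bar x\|_E^2 \tag{2}$$
alternately in $x$ and $z$. ADMM adds a multiplier update. In [1] the ADPM penalty increases during the run. Here it is fixed during a run and chosen according to the required accuracy. Set
$$\Phi(z)=\min_{x\in\mathcal X}L_\rho(x,z),\qquad v_\rho^\star=\min_z\Phi(z)\le v^\star .$$

The following standard facts connect these methods with the order.

**Lemma 1.** Let $f$ be submodular on a sublattice $\mathcal X$, and let $H(x,b)=f(x)+\frac\rho2\|x-b\|^2$. Suppose that $x$ minimizes $H(\cdot,b)$ and $x'$ minimizes $H(\cdot,b')$.

i) If $b<b'$, or if $b\le b'$ and the minimizer $x$ is unique, then $x\le x'$.

ii) Under Assumption 1, $\Phi$ is submodular.

*Proof.* Submodularity of $f$ and expansion of the squares give
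$$H(x\wedge x',b\wedge b')+H(x\vee x',b\vee b')\le H(x,b)+H(x',b')-\rho\sum_j\big[(x_j-x_j')(b_j'-b_j)\big]_+ .$$
This proves ii), because $E$ commutes with $\wedge$ and $\vee$. If $b\le b'$, optimality of $x$ and $x'$ forces the last sum to vanish and $x\wedge x'$ to minimize $H(\cdot,b)$. Both cases of i) follow. ∎

**Lemma 2.** Let $F$ be submodular with $L$-Lipschitz gradient on a box or on $\mathbb R^n$. Then $I-\nabla F/\lambda$ is order preserving for $\lambda\ge L$.

*Proof.* By submodularity, $\partial_iF$ is nonincreasing in every coordinate other than the $i$th. Hence $a\le b$ implies $\partial_iF(b)\le\partial_iF(a)+L(b_i-a_i)$. ∎

### C. The Chained Problem

Fix an integer $m\ge2$ and let $N=m^2$. Take $N$ copies $(x_k,z_k)$ of the variables and fix the end points $z_0=\ell$ and $z_{N+1}=u$. With $\delta_k=z_{k+1}-z_k$, the *chained problem* is
$$\text{minimize}\ \sum_{k=1}^Nf(x_k)+\frac{\rho N}2\sum_{k=0}^N\|\delta_k\|_E^2\quad\text{subject to}\ \ x_k\in\mathcal X,\ x_k=Ez_k. \tag{3}$$
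This is again a two-block problem of the type studied in [1]. Its penalty function is
$$\mathcal L(x,z)=\sum_{k=1}^NL_\rho(x_k,z_k)+\frac{\rho N}2\sum_{k=0}^N\|\delta_k\|_E^2 .$$

For vectors $a_1,\dots,a_N$, let $z=\mathcal S(a)$ be the unique solution of
$$z_k-a_k=N(\delta_k-\delta_{k-1}),\qquad k=1,\dots,N. \tag{4}$$
By (2), the minimizer of $\mathcal L(x,\cdot)$ is $\mathcal S(\bar x_1,\dots,\bar x_N)$. System (4) is a separate tridiagonal system for each coordinate, so it is solved in $O(nN)$ operations. Its matrix is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Therefore $\mathcal S$ is order preserving.

### D. Contribution and Structure of the Paper

Section III shows that ADPM applied to (3) approaches $v_\rho^\star$ at a linear rate, up to an error $4\rho D^2/m$. Only Assumption 1 is needed. We deduce guarantees for (1) and the gradient complexity bound.

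Section IV extends the scalar characterization in [1, Corollary 2] to smooth submodular problems of any dimension, for starting points whose gradient components have one sign. It then gives a global guarantee for ADMM on the chain. Section V treats a sensor network problem.

Submodularity is a real restriction. In particular, the planar localization problem in [1] is not covered.

## III. Alternating Direction Penalty Method

### A. Algorithm Description

**Algorithm 1: ADPM on the chained problem**

1. **Initialization:** Set $t=0$ and $z_k(0)=\ell+\frac{k}{N+1}(u-\ell)$.
2. **$x$-update:** For each $k$, choose any $x_k(t+1)\in\arg\min_{x\in\mathcal X}L_\rho(x,z_k(t))$.
3. **$z$-update:** Set $z(t+1)=\mathcal S(\bar x_1(t+1),\dots,\bar x_N(t+1))$.
4. **Stopping criterion:** Stop, or increase $t$ and return to step 2.

Step 2 is the usual local update, performed once per copy. It separates across the agents whenever $f$ and $\mathcal X$ do. Step 3 is the usual averaging, followed by smoothing along the chain.

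### B. Algorithm Properties: Exact Updates

We first show that the $z$-update always produces a chain with short links. Put
$$\beta=\frac1m+\frac1{m^3}\le\frac5{4m}.$$

**Lemma 3.** Let $\ell\le a_1\le\dots\le a_N\le u$, $z=\mathcal S(a)$ and $s_k=z_k-a_k$. For each coordinate $i$, with $d_i=u_i-\ell_i$,
$$0<\delta_{k,i}\le\beta d_i\quad(0\le k\le N),\qquad \sum_{k=0}^N\delta_{k,i}^2+\frac1N\sum_{k=1}^Ns_{k,i}^2\le\beta d_i^2. \tag{5}$$

*Proof.* Drop the index $i$. Put $a_0=\ell$, $a_{N+1}=u$ and $\tau_k=a_{k+1}-a_k\ge0$. Then $\sum_k\tau_k=\sum_k\delta_k=d$. Taking differences in (4) gives
$$\delta_k+N\sum_{j}(\delta_k-\delta_j)=\tau_k,\qquad 0\le k\le N, \tag{6}$$
where $j$ ranges over $\{k-1,k+1\}\cap\{0,\dots,N\}$.

At an index where $\delta_k$ is smallest, (6) gives $\delta_k\ge\tau_k\ge0$. If this smallest value were zero, (6) would force the neighboring values, and then all values, to be zero. This contradicts $d>0$.

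Let $\delta_{\max}$ and $\delta_{\min}$ be the largest and smallest increments. Multiply (6) by $\delta_k$ and sum to obtain
$$\sum_{k=0}^N\delta_k^2+N\sum_{k=1}^N(\delta_k-\delta_{k-1})^2=\sum_{k=0}^N\tau_k\delta_k\le d\,\delta_{\max}. \tag{7}$$
Since $N=m^2$,
$$\delta_{\max}^2-\delta_{\min}^2\le\sum_{k=1}^N|\delta_k-\delta_{k-1}|(\delta_k+\delta_{k-1})\le m\sum_{k=1}^N(\delta_k-\delta_{k-1})^2+\frac1m\sum_{k=0}^N\delta_k^2\le\frac{d\,\delta_{\max}}m .$$
Also $\delta_{\min}\le d/m^2$. If $\delta_{\max}>d/m$, division by $\delta_{\max}$ gives $\delta_{\max}\le d/m+d/m^3$. Thus $\delta_{\max}\le\beta d$ in every case. The last part of (5) follows from (7) and (4). ∎

The next lemma is the central step. Near a fixed point, (4) resembles Newton's equation of motion with $k$ as time, so energy is nearly conserved along the chain. Submodularity allows this conservation law to be used in each coordinate separately, with a different stopping index for each. This compares the chain with a global minimizer that it need not pass through.

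**Lemma 4.** Let $\varphi$ be submodular on $\mathcal B$. Suppose that some $z^\star\in\mathcal B$ satisfies
$$\varphi(\zeta)\le\tfrac12\|\zeta-z^\star\|_E^2\quad\text{for all }\zeta\in\mathcal B. \tag{8}$$
Let $\ell\le a_1\le\dots\le a_N\le u$, and let $q_k(\zeta)=c_k+\frac12\|\zeta-a_k\|_E^2$ satisfy $q_k\ge\varphi$ on $\mathcal B$. Set $z=\mathcal S(a)$ and
$$\sigma_k=q_k(z_k)-\varphi(z_k)\ge0,\qquad \sigma=\sum_{k=1}^N\sigma_k .$$
Then
$$\frac1N\sum_{k=1}^Nq_k(z_k)+\frac12\sum_{k=0}^N\|\delta_k\|_E^2\le3\sigma+\frac{4D^2}m. \tag{9}$$

*Proof.* By Lemma 3, the chain $z$ is ordered and lies in $\mathcal B$. With $s_k=z_k-a_k=N(\delta_k-\delta_{k-1})$, expansion of $q_k$ at $z_k$ gives
$$\varphi(\zeta)\le\varphi(z_k)+\sigma_k+\langle s_k,\zeta-z_k\rangle_E+\tfrac12\|\zeta-z_k\|_E^2,\qquad\zeta\in\mathcal B. \tag{10}$$

*1) Rounding the minimizer.* By (5), for each coordinate $i$ there is $j_i\in\{1,\dots,N\}$ with $|z_{j_i,i}-z_i^\star|\le\beta d_i$. Let $w$ be the vector whose $i$th component is $z_{j_i,i}$. Then (8) gives $\varphi(w)\le\frac12\beta^2D^2$.

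*2) Comparing $w$ with the first copy.* Let $w_k=w\wedge z_k$, so that $w_1=z_1$ and $w_N=w$. For $2\le k\le N$, define $b_k$ by
$$b_{k,i}=\begin{cases}z_{k-1,i},& j_i\ge k,\\ z_{k,i},& j_i<k.\end{cases}$$
Checking the two cases shows that $w_k\wedge b_k=w_{k-1}$ and $w_k\vee b_k=z_k$. Submodularity and (10) yield
$$\varphi(w_k)-\varphi(w_{k-1})\ge\varphi(z_k)-\varphi(b_k)\ge-\sigma_k+\sum_{i:\,j_i\ge k}\omega_i\Big(s_{k,i}\delta_{k-1,i}-\tfrac12\delta_{k-1,i}^2\Big).$$
We have the identity
$$s_{k,i}\delta_{k-1,i}=\frac N2\big(\delta_{k,i}^2-\delta_{k-1,i}^2\big)-\frac{s_{k,i}^2}{2N}.$$
Sum the preceding inequality over $k=2,\dots,N$. In coordinate $i$ the squares telescope to
$$\frac N2\big(\delta_{j_i,i}^2-\delta_{1,i}^2\big)\ge-\frac N2\delta_{1,i}^2 .$$
By (5), the other terms in that coordinate total at least $-\frac12\beta d_i^2$. Therefore
$$\varphi(z_1)-\frac N2\|\delta_1\|_E^2\le\sigma+\tfrac12(\beta+\beta^2)D^2. \tag{11}$$

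*3) Moving along the chain.* Apply (10) with $\zeta=z_{k+1}$, and use
$$\langle s_k,\delta_k\rangle_E=\frac N2\big(\|\delta_k\|_E^2-\|\delta_{k-1}\|_E^2\big)+\frac{\|s_k\|_E^2}{2N}.$$
Summing over $k=1,\dots,h-1$ and using (5), we get for $1\le h\le N$
$$\varphi(z_h)-\frac N2\|\delta_{h-1}\|_E^2\le\varphi(z_1)-\frac N2\|\delta_0\|_E^2+\sigma+\tfrac12\beta D^2. \tag{12}$$

*4) Combining the estimates.* Since $a_1\ge\ell$, we have $s_1\le\delta_0$. Hence
$$\frac N2\big(\|\delta_1\|_E^2-\|\delta_0\|_E^2\big)=\tfrac12\langle s_1,\delta_0+\delta_1\rangle_E\le\beta^2D^2 .$$
Together with (11) and (12), this gives
$$\varphi(z_h)\le\frac N2\|\delta_{h-1}\|_E^2+2\sigma+\big(\beta+\tfrac32\beta^2\big)D^2 .$$
Average over $h$ and use $\sum_k\|\delta_k\|_E^2\le\beta D^2$. The left side of (9) is then at most
$$\Big(2+\frac1N\Big)\sigma+\big(2\beta+\tfrac32\beta^2\big)D^2 .$$
Finally, $\beta\le5/(4m)\le5/8$ implies $2\beta+\frac32\beta^2\le4/m$. ∎

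We can now state the main result.

**Proposition 1.** Suppose Assumption 1 holds. For every $\rho>0$, $m\ge2$ and $t\ge1$, Algorithm 1 satisfies
$$\frac1N\sum_{k=1}^NL_\rho(x_k(t),z_k(t))\le v_\rho^\star+\rho D^2\Big(\frac4m+\exp\Big(-\frac{t-1}{3m^2}\Big)\Big). \tag{13}$$

*Proof.* The initial chain is strictly increasing in every coordinate. If $z(t)$ has this property, then $x_1(t+1),\dots,x_N(t+1)$ are ordered by Lemma 1. Their averages are ordered and lie in $\mathcal B$, so $z(t+1)$ is strictly increasing by Lemma 3. Thus the order persists however ties are broken.

Let $\varphi=(\Phi-v_\rho^\star)/\rho$, which is submodular by Lemma 1. Take a minimizer $(x^\star,z^\star)$ of $L_\rho$. By (2), $z^\star=\bar x^\star\in\mathcal B$, and (8) holds.

For $t\ge1$, set
$$q_k(\zeta)=\frac{L_\rho(x_k(t),\zeta)-v_\rho^\star}\rho .$$
By (2), these functions satisfy the hypotheses of Lemma 4 with $a_k=\bar x_k(t)$. Let $\sigma(t)$ be the corresponding value of $\sigma$. The left side of (9) equals
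$$e(t)=\frac{\mathcal L(x(t),z(t))-Nv_\rho^\star}{\rho N},$$
so $\sigma(t)\ge(e(t)-4D^2/m)/3$.

The next $x$-update decreases $\mathcal L$ by exactly $\rho\sigma(t)$, and the $z$-update does not increase it. Hence $e(t+1)\le e(t)-\sigma(t)/N$, and
$$e(t+1)-\frac{4D^2}m\le\Big(1-\frac1{3N}\Big)\Big(e(t)-\frac{4D^2}m\Big). \tag{14}$$
By (8), $\varphi\le D^2/2$ on $\mathcal B$. Evaluating $\mathcal L$ at $(x(1),z(0))$ therefore gives
$$e(1)\le\frac{D^2}2+\frac{D^2}{2(N+1)}\le D^2 .$$
Iterate (14) and discard the nonnegative coupling term. ∎

The next corollary transfers this bound to the constrained problem.

**Corollary 1.** Suppose Assumption 1 holds and $t\ge1+3m^2\ln m$. Let $(\hat x,\hat z)$ be a copy with the smallest value of $L_\rho$ at iteration $t$.

a) Along any sequence of runs with $\rho\to\infty$ and $\rho/m\to0$, every limit point of $(\hat x,\hat z)$ is a global minimizer of (1).

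b) If $\mathcal X=[E\ell,Eu]$ and $f$ is $G$-Lipschitz, then
$$\frac1N\sum_{k=1}^Nf(Ez_k(t))\le v^\star+\frac{G^2}{2\rho}+\frac{5\rho D^2}m .$$

c) Suppose $\mathcal X\subseteq\mathbb Z^p$ and $f$ takes values in $\{0,\dots,M\}$. If $\rho=4(M+1)$ and $m>5\rho D^2$, then $\hat x$ is exactly feasible and globally optimal for (1).

*Proof.* By (13), the average of $L_\rho$ over the copies, and hence $L_\rho(\hat x,\hat z)$, is at most $v^\star+5\rho D^2/m$.

a) Since $f$ is bounded below, $\|\hat x-E\hat z\|\to0$. Closedness of $\mathcal X$ and lower semicontinuity of $f$ give the claim.

b) Use $f(Ez)\le f(x)+G\|x-Ez\|\le L_\rho(x,z)+G^2/(2\rho)$.

c) We have $L_\rho(\hat x,\hat z)<v^\star+1\le M+1$. An integer vector outside the range of $E$ has squared distance at least $1/2$ from that range, which would give $L_\rho\ge M+1$. Thus $\hat x$ is feasible, and $f(\hat x)<v^\star+1$. Integrality gives $f(\hat x)=v^\star$. ∎

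**Remark 1.** Lemma 4 also provides a certificate during the run. If the $x$-update following iteration $t\ge1$ decreases $\mathcal L$ by $\Delta$, then
$$v^\star\ge\frac{\mathcal L(x(t),z(t))}N-3\Delta-\frac{4\rho D^2}m .$$

The following example shows that the order $1/m$ in Lemma 4 cannot be improved.

**Example 1.** Let $n=p=1$, $\mathcal X=\{0,1\}$, $\mathcal B=[0,1]$ and $f(x)=\rho x/(7m)$, with $m$ even. Put $h=N/2$. Take $x_k=0$ for $k\le h$ and $x_k=1$ for $k>h$, and let $z=\mathcal S(x)$. By symmetry, $z_h=(1-\delta_h)/2$ and $z_{h+1}=(1+\delta_h)/2$.

Multiply (4) by $\delta_k+\delta_{k-1}$ and sum over $k\le h$. This gives
$$\frac{1-\delta_h^2}4=z_hz_{h+1}=N(\delta_h^2-\delta_0^2),$$
so $\delta_h\ge1/(3m)$. The $x$-update selects $1$ above the threshold $\frac12+\frac1{7m}$ and $0$ below it. Hence $(x,z)$ is an ordered fixed point. Its average objective value is $\rho/(14m)$, whereas $v^\star=0$.

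### C. Algorithm Properties: Gradient Updates

For smooth objectives, one projected gradient step can replace the exact $x$-update.

**Assumption 2.** The function $F$ is submodular on the box $\mathcal B=[\ell,u]\subset\mathbb R^n$, where $\ell<u$, and its gradient is $L$-Lipschitz there, with $L>0$.

Take $f=F$, $\mathcal X=\mathcal B$, $E=I$ and $\rho=2L$. Then $D=\|u-\ell\|$ and $v_\rho^\star=\min_{\mathcal B}F$. Let $\Pi$ denote projection onto $\mathcal B$. Initialize $x(0)=z(0)$, and replace step 2 of Algorithm 1 by
$$x_k(t+1)=\Pi\Big(\frac{x_k(t)+2z_k(t)}3-\frac{\nabla F(x_k(t))}{3L}\Big). \tag{15}$$

**Proposition 2.** Suppose Assumption 2 holds, and let $\epsilon>0$. Choose $m=\max\{2,\lceil10LD^2/\epsilon\rceil\}$. For all $t\ge1+9m^2\ln(2m)$, the method with update (15) satisfies
$$\frac1N\sum_{k=1}^NF(x_k(t))\le\min_{\mathcal B}F+\epsilon .$$
Thus an $\epsilon$-global minimizer is found with $O(m^4\log m)$ gradient evaluations in $O(m^2\log m)$ parallel rounds, followed by $m^2$ function evaluations. The implied constants are absolute.

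*Proof.* By Lemma 2, the right side of (15) is order preserving in $(x_k,z_k)$. Together with Lemma 3, this shows that both chains remain ordered. Hence Lemma 4 applies as in Proposition 1.

Fix $k$ and $t$, and write $x=x_k(t)$ and $x^+=x_k(t+1)$. The function $H=L_\rho(\cdot,z_k(t))$ is $L$-strongly convex and has a $3L$-Lipschitz gradient. Update (15) is its projected gradient step of size $1/(3L)$. Consequently, for every $\zeta\in\mathcal B$,
$$H(x^+)\le H(x)+\nabla H(x)^T(\zeta-x)+\frac{3L}2\|\zeta-x\|^2\le H(\zeta)+L\|\zeta-x\|^2. \tag{16}$$
Let $x^\circ$ minimize $H$ on $\mathcal B$. Taking $\zeta=x+(x^\circ-x)/3$ and using strong convexity gives
$$H(x^+)\le H(x)-\tfrac13\big(H(x)-H(x^\circ)\big).$$
The $x$-update therefore decreases $\mathcal L$ by at least $\rho\sigma(t)/3$. So (14) holds with $9N$ in place of $3N$.

Taking $\zeta=x^\circ$ in (16) at the first iteration gives
$$e(1)\le\frac{D^2}2+\frac{D^2}2+\frac{D^2}{2(N+1)}\le2D^2 .$$
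For the stated $t$ we obtain $e(t)\le5D^2/m$. The average optimality gap is at most $\rho e(t)\le10LD^2/m\le\epsilon$. Each iteration uses $N=m^2$ gradients, and the best copy is at least as good as the average. ∎

**Remark 2.** Without submodularity, the worst-case number of queries for global smooth minimization grows exponentially with $n$ once $LD^2/\epsilon$ exceeds a constant, by the standard packing argument [19]. In one dimension every function is submodular, and the same argument requires $\Omega(\sqrt{LD^2/\epsilon})$ queries. Polynomial dependence on $LD^2/\epsilon$ is therefore unavoidable. We do not claim that the exponent four is optimal.

## IV. Alternating Direction Method of Multipliers

### A. Algorithm Description

Consider minimizing $f(x)+g(z)$ subject to $x=z$, and write $F=f+g$.

**Assumption 3.** The functions $f,g:\mathbb R^n\to\mathbb R$ are submodular and have $L$-Lipschitz gradients, with $L>0$.

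**Algorithm 2: ADMM**

1. **Initialization:** Set $t=0$, choose $z(0)$, and set $y(0)=\nabla g(z(0))$.
2. **$x$-update:** $x(t+1)=\arg\min_x\ f(x)+y(t)^Tx+\frac\rho2\|x-z(t)\|^2$.
3. **$z$-update:** $z(t+1)=\arg\min_z\ g(z)-y(t)^Tz+\frac\rho2\|x(t+1)-z\|^2$.
4. **$y$-update:** $y(t+1)=y(t)+\rho\,(x(t+1)-z(t+1))$.
5. **Stopping criterion:** Stop, or increase $t$ and return to step 2.

### B. Algorithm Properties

We first identify the limit of a single run. For $n=1$, the next result recovers [1, Corollary 2], with the same condition on the penalty.

**Proposition 3.** Suppose Assumption 3 holds, $\rho>L$ and $\nabla F(z(0))\le0$. Then $z(t)$ is nondecreasing. If the set
$$\{\zeta\ge z(0):\nabla F(\zeta)=0\}$$
is nonempty, it has a least element, and both $x(t)$ and $z(t)$ converge to it. Otherwise $\|z(t)\|\to\infty$. The statement with the order reversed also holds.

*Proof.* For $h\in\{f,g\}$, put $J_h=(I+\nabla h/\rho)^{-1}$ and $M_h=I-\nabla h/\rho$. These maps are order preserving by Lemmas 1 and 2. So is $\Lambda=M_fJ_fM_g$.

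Steps 3 and 4 give $y(t)=\nabla g(z(t))$. With $w(t)=z(t)+y(t)/\rho$, we have
$$z(t)=J_gw(t),\qquad x(t+1)=J_fM_gz(t).$$
The identity $M_hJ_h=2J_h-I$ then gives the familiar Douglas–Rachford form
$$w(t+1)=w(t)+x(t+1)-z(t)=\tfrac12\big(w(t)+\Lambda J_gw(t)\big). \tag{17}$$
The last expression is order preserving in $w(t)$.

Since $\nabla F(z(0))\le0$, we have $M_gz(0)\ge z(0)+\nabla f(z(0))/\rho$. Applying $J_f$ gives $x(1)\ge z(0)$, and hence $w(1)\ge w(0)$. By induction, $w(t)$ and $z(t)$ are nondecreasing.

Let $\zeta\ge z(0)$ be stationary, and put $w_\zeta=\zeta+\nabla g(\zeta)/\rho$. Then $J_gw_\zeta=\zeta$ and $\Lambda\zeta=w_\zeta$, so $w_\zeta$ is a fixed point of (17). Moreover, $w(1)\ge w(0)$ and (17) imply
$$w(0)\le\Lambda z(0)\le\Lambda\zeta=w_\zeta .$$
Thus $w(t)\le w_\zeta$ and $z(t)\le\zeta$ for all $t$.

If $z(t)$ is bounded, it converges, and so does $w(t)$. By (17), $x(t+1)-z(t)\to0$. The optimality condition
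$$\nabla f(x(t+1))+\nabla g(z(t))=-\rho\,(x(t+1)-z(t))$$
shows that the limit is stationary. It lies below every stationary $\zeta\ge z(0)$. If $z(t)$ is unbounded, no such $\zeta$ exists, and monotonicity gives $\|z(t)\|\to\infty$. Reflecting all variables proves the reversed statement. ∎

On the original problem, Proposition 3 says that ADMM cannot pass a stationary point. On the chained problem, the first stationary point it meets is already nearly optimal. Define
$$\hat f(x)=\sum_{k=1}^Nf(x_k),\qquad \hat g(z)=\sum_{k=1}^Ng(z_k)+LN\sum_{k=0}^N\|z_{k+1}-z_k\|^2,$$
again with $N=m^2$, $z_0=\ell$, $z_{N+1}=u$ and $D=\|u-\ell\|$.

**Proposition 4.** Suppose Assumption 3 holds, $\ell<u$, and $\nabla F(\ell)\le0\le\nabla F(u)$. Apply Algorithm 2 to $\hat f$ and $\hat g$, with $\rho>L(1+8N)$ and $z_k(0)=\ell$ for $1\le k\le N$. Then $x(t)$ and $z(t)$ converge to the same ordered chain $z^\infty$ in $\mathcal B=[\ell,u]$, and
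$$\frac1N\sum_{k=1}^NF(z_k^\infty)\le\min_{\mathcal B}F+\frac{8LD^2}m .$$

*Proof.* The functions $\hat f$ and $\hat g$ are submodular, and their gradients are $L(1+8N)$-Lipschitz. At $z(0)$, the gradient of their sum has blocks $\nabla F(\ell)$ for $k<N$ and $\nabla F(\ell)-2LN(u-\ell)$ for $k=N$. It is nonpositive, so Proposition 3 applies. We now identify the least stationary chain above $z(0)$.

The map $T=I-\nabla F/(2L)$ is order preserving by Lemma 2. Since $T\ell\ge\ell$ and $Tu\le u$, it maps $\mathcal B$ into itself. By (4), the stationary points of $\hat f+\hat g$ are exactly the fixed points of the continuous, order preserving map
$$\Gamma(z)=\mathcal S(Tz_1,\dots,Tz_N).$$
By Lemma 3, $\Gamma$ maps ordered chains in $\mathcal B$ to ordered chains in $\mathcal B$. In particular, $\Gamma(z(0))\ge z(0)$. Its iterates from $z(0)$ therefore increase to an ordered fixed point $z^\infty$, which lies below every fixed point above $z(0)$. By Proposition 3, this is also the limit of ADMM.

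Let $z^\star$ minimize $F$ on $\mathcal B$. We have $Tz^\star\in\mathcal B$ and
$$F(Tz^\star)\le F(z^\star)-\frac{\|\nabla F(z^\star)\|^2}{4L},$$
so $\nabla F(z^\star)=0$. Hence $\varphi=(F-F(z^\star))/(2L)$ satisfies (8) with $E=I$. The functions
$$q_k(\zeta)=\varphi(z_k^\infty)+\nabla\varphi(z_k^\infty)^T(\zeta-z_k^\infty)+\tfrac12\|\zeta-z_k^\infty\|^2$$
majorize $\varphi$. Their centers $a_k=Tz_k^\infty$ are ordered and lie in $\mathcal B$, and $z^\infty=\mathcal S(a)$. Lemma 4 applies with $\sigma=0$. Multiplying (9) by $2L$ finishes the proof. ∎

## V. Application: Field Estimation in Wireless Sensor Networks

Consider $n$ sensors on a graph with edge set $\mathcal E$. Sensor $i$ estimates a local quantity $z_i\in[0,1]$. The network solves
$$\underset{z\in[0,1]^n}{\text{minimize}}\ \ F(z)=\sum_{i=1}^n\psi_i(z_i)+\sum_{(i,j)\in\mathcal E}\chi_{ij}(z_i-z_j). \tag{18}$$
The data terms $\psi_i$ may have any number of local minima, as happens with outliers or ambiguous measurements. The terms $\chi_{ij}$ are convex and encourage neighbors to agree. All terms are assumed to be $G$-Lipschitz, with $G>0$.

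Give each data term one local variable and each edge term two. Then (18) has the form (1), with $p=n+2|\mathcal E|$ and $\mathcal X=[0,1]^p$.

In each iteration of Algorithm 1, neighbors exchange their $N$ current estimates once. For every copy, a sensor solves its scalar problem globally and solves a strongly convex problem in two variables for each incident edge. It then solves its own tridiagonal system (4).

**Corollary 2.** Let $\epsilon>0$, $\rho=G^2/\epsilon$ and $m=\max\{2,\lceil10G^2/\epsilon^2\rceil\}$. After $t\ge1+3m^2\ln m$ rounds,
$$\frac1N\sum_{k=1}^NF(z_k(t))\le\min_{[0,1]^n}F+\epsilon\,(n+2|\mathcal E|).$$

*Proof.* The objective $f$ is submodular and $G\sqrt p$-Lipschitz, and $D^2=p$. By Corollary 1b), the gap is at most $pG^2/(2\rho)+5\rho p/m\le\epsilon p$. ∎

For a given error per local variable, the number of rounds and the length of each message are thus independent of the size and topology of the network. A shared, uniformly random index $k$ attains the bound in expectation, so no network-wide comparison of the copies is needed.

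## VI. Conclusions

Coupling copies of a submodular problem into an ordered chain turns ADPM and ADMM into methods with global guarantees. For ADPM with exact local updates, the guarantee is non-asymptotic and allows discontinuous objectives and discrete constraint sets. For smooth submodular functions on a box, a linearized version has a gradient complexity that is polynomial in $LD^2/\epsilon$ and otherwise independent of the dimension. For ADMM with smooth submodular terms, we identified the limit from starting points with a one-signed gradient and bounded its optimality gap on the chain. The optimal exponent in the gradient complexity remains open, between $1/2$ and $4$.

## References

[1] S. Magnússon, P. C. Weeraddana, M. G. Rabbat, and C. Fischione, "On the convergence of alternating direction Lagrangian methods for nonconvex structured optimization problems," arXiv:1409.8033, 2014.

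[2] M. Hong, Z.-Q. Luo, and M. Razaviyayn, "Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems," *SIAM J. Optim.*, vol. 26, 2016.

[3] G. Li and T. K. Pong, "Global convergence of splitting methods for nonconvex composite optimization," *SIAM J. Optim.*, vol. 25, 2015.

[4] A. Themelis and P. Patrinos, "Douglas–Rachford splitting and ADMM for nonconvex optimization: Tight convergence results," *SIAM J. Optim.*, vol. 30, 2020.

[5] J. Zhang and Z.-Q. Luo, "A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization," arXiv:2006.16440, 2020.

[6] L. Farias Maia, D. H. Gutman, R. D. C. Monteiro, and G. N. Silva, "An adaptive proximal ADMM for nonconvex linearly constrained composite programs," arXiv:2407.09927, 2024.

[7] F. Atenas and M. Solodov, "Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity," arXiv:2611.35197, 2026.

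[8] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[9] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*, 1983.

[10] H. Ishikawa, "Exact optimization for Markov random fields with convex priors," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 25, 2003.

[11] S. Jegelka, F. Bach, and S. Sra, "Reflection methods for user-friendly submodular optimization," in *Proc. NIPS*, 2013.

[12] F. Bach, "Submodular functions: From discrete to continuous domains," *Math. Program.*, vol. 175, 2019.

[13] B. Axelrod, Y. P. Liu, and A. Sidford, "Near-optimal approximate discrete and continuous submodular function minimization," in *Proc. SODA*, 2020.

[14] D. M. Topkis, "Minimizing a submodular function on a lattice," *Oper. Res.*, vol. 26, 1978.

[15] S. Kudekar, T. Richardson, and R. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

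[16] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, "A simple proof of Maxwell saturation for coupled scalar recursions," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[17] G. Alberti, L. Ambrosio, and X. Cabré, "On a long-standing conjecture of E. De Giorgi: Symmetry in 3D for general nonlinearities and a local minimality property," *Acta Appl. Math.*, vol. 65, 2001.

[18] R. S. Varga, *Matrix Iterative Analysis*. Prentice-Hall, 1962.

[19] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
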